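# A short proof of preferential subspace identification (PSID) from one extraction lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential subspace identification (PSID) learns a linear state-space model of neural activity in two stages, the first of which isolates the states that drive behavior. Its original derivation combines block covariance calculations with a closed-form Kalman filter formula and an observability decomposition. Here we give a self-contained proof that needs none of these. One lemma about deleting rows of a matrix handles both stages, and one idempotent matrix joins them. For a stable stationary model with nonsingular past covariance, known state dimensions and two rank conditions on the horizon, we show that PSID recovers the Kalman states and the system matrices, up to one change of basis, as sample moments converge to their true values. The rank conditions hold for every minimal model once the horizon exceeds the state dimension. The proof also gives the exact bias of the identified covariances, which vanishes as the horizon grows.

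## Introduction

Only part of the dynamics in a neural recording bears on a given behavior. Sani, Pesaran and Shanechi introduced PSID to learn that part first [1,2]. Their main mathematical result is not stated as a numbered theorem, but is derived in Supplementary Notes 3–6 of ref. 1. It says that, with unlimited data, projecting future behavior onto past neural activity yields the behaviorally relevant Kalman states. A second projection yields the remaining states, and least squares then yields the model.

Two lines of earlier work bear on the proof. The first is algebraic and follows Van Overschee and De Moor's treatment of standard subspace identification (SID) [3]. One factors a block covariance matrix and recognizes a closed-form expression for the Kalman state in the result. This is the route of ref. 1. The second is geometric and goes back to Kalman [4], Akaike [5], and Lindquist and Picci [6]. It defines the estimated state as an orthogonal projection, which makes the factorization immediate, and we adopt this idea. It does not settle the question particular to PSID, however. The algorithm extracts four state sequences, two stages at two consecutive times, and they must fit together in a single basis.

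We answer this question by observing that every state PSID computes is a matrix times one projected state, so that only the row space of that matrix needs to be found. Both stages then become instances of the same lemma. The separation into relevant and irrelevant states comes out as a consequence and does not have to be constructed in advance.

## Results

### Overview of the setting

Neural activity $y_k\in\mathbb R^{n_y}$ and behavior $z_k\in\mathbb R^{n_z}$ are generated by a state $x_k\in\mathbb R^{n_x}$:

$$x_{k+1}=Ax_k+w_k,\qquad y_k=C_yx_k+v_k,\qquad z_k=C_zx_k+\epsilon_k. \tag{1}$$

The matrix $A$ is stable, the state is stationary and $(w_k,v_k)$ is white. The process $\epsilon_k$ is uncorrelated with these noises and may be colored (Methods). We write $\Sigma_x=\operatorname{cov}x_k$, $\Sigma_y=\operatorname{cov}y_k$ and $G_y=E\{x_{k+1}y_k^\top\}$.

Let $\mathcal O_z$ be the span of the rows of all $C_zA^m$, $m\ge0$. The number of behaviorally relevant states is $n_1=\dim\mathcal O_z$, and $n_2=n_x-n_1$.

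Fix a horizon $i\ge2$. With semicolons denoting vertical stacking, put

$$y_p=[y_0;\dots;y_{i-1}],\quad y_p^+=[y_p;y_i],\quad y_f=[y_i;\dots;y_{2i-1}],\quad y_f^-=[y_{i+1};\dots;y_{2i-1}],$$

$$\Gamma_y=[C_y;C_yA;\dots;C_yA^{i-1}].$$

Define $z_f$, $z_f^-$ and $\Gamma_z$ in the same way. An underline deletes the last block row of a matrix. Let $P_k$ be the orthogonal projection onto the span of the entries of $y_0,\dots,y_{k-1}$, and set

$$\hat x_k=P_kx_k,\qquad \Pi_k=\operatorname{cov}\hat x_k .$$

Stage 1 of PSID returns a current state $s_1$ and a next state $s_1^+$. Stage 2 returns $s_2$ and $s_2^+$. The estimated parameters, marked with hats, are computed from $s=[s_1;s_2]$ and $s^+=[s_1^+;s_2^+]$ (Table 1). Each stage has a rank condition:

$$\operatorname{rank}\underline{\Gamma}_z=\operatorname{rank}\operatorname{cov}(\Gamma_z\hat x_i)=n_1, \tag{H1}$$

$$\operatorname{rank}[\underline{\Gamma}_z;\underline{\Gamma}_y]=\operatorname{rank}\Pi_i=n_x. \tag{H2}$$

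These make precise the full-rank states and sufficiently large horizon on which the original derivation relies (Supplementary Note 2).

### PSID recovers the states and the model in one basis

**Theorem.** *Assume model (1) as specified in Methods, with $\operatorname{cov}y_p^+$ nonsingular. Run PSID with the true dimensions $n_1,n_x$ and any choice of singular vectors. In (a)–(d), the algorithm uses exact second moments.*

**(a) Projections.** *We have*

$$P_iz_f=\Gamma_z\hat x_i,\quad P_{i+1}z_f^-=\underline\Gamma_z\hat x_{i+1},\quad P_iy_f=\Gamma_y\hat x_i,\quad P_{i+1}y_f^-=\underline\Gamma_y\hat x_{i+1}. \tag{2}$$

*The vectors $\hat x_0,\dots,\hat x_{i+1}$ are the states of the Kalman filter started at zero with error covariance $\Sigma_x$.*

**(b) Stage 1.** *Under (H1), $(s_1,s_1^+)=(T_1\hat x_i,T_1\hat x_{i+1})$, where the rows of $T_1$ are a basis of $\mathcal O_z$. Regressing $s_1^+$ and $z_i$ on $s_1$ gives the matrices $A_{11}$ and $C_{z_1}$ of the behaviorally relevant subsystem, determined by*

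$$T_1A=A_{11}T_1,\qquad C_z=C_{z_1}T_1. \tag{3}$$

*If stage 1 keeps only $r\le n_1$ states, no $r$ linear functions of $y_p$ give a linear prediction of $z_f$ with smaller mean-square error.*

**(c) Both stages.** *Under (H1) and (H2), the projected residual in stage 2 has rank $n_2$. There is an invertible $T=[T_1;T_2]$ such that $(s,s^+)=(T\hat x_i,T\hat x_{i+1})$ and*

$$\hat A=TAT^{-1}=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix},\qquad \hat C_y=C_yT^{-1},\qquad \hat C_z=C_zT^{-1}=[\,C_{z_1}\ \ 0\,]. \tag{4}$$

**(d) Covariances.** *Under (H1) and (H2),*

$$\hat\Sigma_y=\Sigma_y+C_yD_iC_y^\top,\qquad T^{-1}\hat G_y=G_y+AD_iC_y^\top, \tag{5}$$

*where $D_i=\sum_{m\ge0}A^m(\Pi_{i+1}-\Pi_i)(A^m)^\top$ is positive semidefinite and tends to zero as $i\to\infty$.*

**(e) Sampled data.** *Fix $i$, and suppose that the sample second moments converge to the true ones as the number $j$ of data windows grows. Under (H1) and (H2), the estimated parameters and the map from $y_p$ to $s$ converge to those in (c) and (d), after changes of basis depending on $j$. Under (H1) alone, the same holds for $s_1$, $A_{11}$ and $C_{z_1}$. For finite $j$, the estimated noise covariance is positive semidefinite, so it defines a valid stationary model of $y_k$ whenever $\hat A$ is stable.*

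**(f) Horizon.** *If $(A,G_y)$ is reachable, (H1) holds for $i>n_1$. If also $(A,C_y)$ is observable, (H2) holds for $i>n_x$.*

Taking $C_z=0$, and hence $n_1=0$, gives the corresponding result for standard SID.

### One lemma accounts for both stages

The complete proof is in Supplementary Notes 1–4, and its core has three steps.

First, future noise is orthogonal to past neural activity, so projecting equation (1) gives equation (2).

Second, each stage receives a pair $(F\hat x_i,\underline F\hat x_{i+1})$ and factors $F=BT$. Deleting a block row gives $\underline F=\underline BT$, so the same $T$ appears at both times.

Third, let $M$ be the regression coefficient of $\hat x_i$ on $s_1$. Then $T_1M=I$, and stage 2 receives $F=\Gamma_y(I-MT_1)$. The complementary idempotents $MT_1$ and $I-MT_1$ give both the rank $n_2$ and the invertibility of the combined basis.

## Discussion

The simplification can be checked step by step against ref. 1.

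| Task | Derivation in ref. 1 | Present proof |
|---|---|---|
| Factor the projections | Block covariance matrices, the innovation form and Theorem 6 of ref. 3 | Apply $P_k$ to equation (1) |
| Separate the relevant states | A prior change of basis, from Theorem 3.6 of ref. 7 | Stage 1 supplies the basis |
| Extract the states | Separate passages for the two times, then stage 2 by analogy | One lemma, used twice |
| Join the stages | Ranks are subtracted, and the common basis is left implicit | The identity $T_1M=I$ |

The work has not been moved into citations. Equations (2)–(4) use only orthogonal projection and elementary linear algebra. We derive the Kalman recursion in order to interpret $\hat x_k$, but no other part of the proof depends on it.

Several ingredients are classical. Supplementary Note 1 is the projection argument of refs. 4–6. Deleting a block row to obtain the next state is standard in SID, as are the covariance identities (9) and the existence of a finite-horizon bias [3]. The invariance of $\mathcal O_z$ is the idea behind the observability decomposition [7]. We therefore claim nothing new for $n_1=0$. Our contribution is the reduction of the two-stage algorithm to a row-space lemma and an idempotent. Later work extends PSID to inputs [8], generalized-linear observations [9] and smoothing [10], and we know of no shorter derivation of the two-stage result.

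Like the original derivation, the theorem concerns the identified states and model parameters. It does not analyze the selection of dimensions by cross-validation, the filter subsequently built from the fitted model, or the optional refitting of $C_z$ with that filter. The gains in sample efficiency reported in ref. 1 remain empirical findings.

## Methods

### Dynamic model

In equation (1), all eigenvalues of $A$ have modulus less than one. The noise $[w_k;v_k]$ has mean zero, is uncorrelated across time, and has covariance $\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}$. The state is the stationary solution $x_k=\sum_{m\ge0}A^mw_{k-1-m}$. Each $\epsilon_k$ has mean zero and finite variance, and is uncorrelated with every $w_l$ and $v_l$. Gaussianity is not needed.

We call the model minimal if $(A,C_y)$ is observable and $(A,G_y)$ is reachable. This means that the rows of the matrices $C_yA^m$, and the columns of the matrices $A^mG_y$, each span a space of dimension $n_x$. Ref. 1 assumes minimality throughout. We use it only in part (f).

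For zero-mean random vectors, write

$$\langle a,b\rangle=E\{ab^\top\},\qquad \operatorname{cov}a=\langle a,a\rangle,\qquad \operatorname{reg}(a,b)=\langle a,b\rangle(\operatorname{cov}b)^{-1}.$$

Projections act entrywise, so $P_ia=\operatorname{reg}(a,y_p)y_p$ and $P_{i+1}a=\operatorname{reg}(a,y_p^+)y_p^+$. The rank of a random vector is the rank of its covariance.

### The PSID algorithm

Both stages use one operation, $\operatorname{Extract}_r(u,u^+)$. Let $\Lambda$ be the diagonal matrix of the $r$ largest eigenvalues of $\operatorname{cov}u$, and let the columns of $U$ be corresponding orthonormal eigenvectors. With $\dagger$ denoting the pseudoinverse, set

$$B=U\Lambda^{1/4},\qquad \operatorname{Extract}_r(u,u^+)=\big(B^\dagger u,\ (\underline B)^\dagger u^+\big).$$

**Table 1. The PSID algorithm of ref. 1.** A stage of dimension zero returns empty vectors.

| Step | Computation | Equations in ref. 1 |
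|---|---|---|
| 1 | $(s_1,s_1^+)=\operatorname{Extract}_{n_1}(P_iz_f,\ P_{i+1}z_f^-)$ | 7–13 |
| 2 | $L=\operatorname{reg}(y_f,s_1)$, then $(s_2,s_2^+)=\operatorname{Extract}_{n_2}\big(P_i(y_f-Ls_1),\ P_{i+1}(y_f^--\underline Ls_1^+)\big)$ | 15–25 |
| 3 | $\hat A$ has block rows $[\operatorname{reg}(s_1^+,s_1)\ \ 0]$ and $\operatorname{reg}(s_2^+,s)$. Also $\hat C_y=\operatorname{reg}(y_i,s)$ and $\hat C_z=\operatorname{reg}(z_i,s)$ | 14, 26–30 |
| 4 | $\hat Q,\hat S,\hat R$ are the blocks of $\operatorname{cov}[s^+-\hat As;\ y_i-\hat C_ys]$ | 31–32 |
| 5 | Solve $\hat\Sigma_x=\hat A\hat\Sigma_x\hat A^\top+\hat Q$. Set $\hat\Sigma_y=\hat C_y\hat\Sigma_x\hat C_y^\top+\hat R$ and $\hat G_y=\hat A\hat\Sigma_x\hat C_y^\top+\hat S$ | 37–39 |

On data, each vector becomes a matrix whose $j$ columns are its successive time shifts, and $\langle a,b\rangle$ becomes $ab^\top/j$. The singular value decomposition in ref. 1 produces $j^{1/4}B$ in place of $B$. This multiplies all states by one scalar, which is a change of basis.

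## Supplementary Notes

### Supplementary Note 1: Projections and Kalman filtering

We prove part (a). For $l\ge k$, the noises $w_l,v_l,\epsilon_l$ are uncorrelated with $y_0,\dots,y_{k-1}$, so $P_k$ sends them to zero. Iterating equation (1) and applying $P_k$ gives, for $m\ge0$,

$$P_kx_{k+m}=A^m\hat x_k,\qquad P_ky_{k+m}=C_yA^m\hat x_k,\qquad P_kz_{k+m}=C_zA^m\hat x_k. \tag{6}$$

Stacking these for $k=i$ and $k=i+1$ proves equation (2). Since $P_iP_{i+1}=P_i$, we also obtain

$$P_i\hat x_{i+1}=A\hat x_i,\qquad P_iy_i=C_y\hat x_i,\qquad P_iz_i=C_z\hat x_i. \tag{7}$$

To recognize the Kalman filter, let $k\le i$ and $e_k=y_k-P_ky_k=y_k-C_y\hat x_k$. Its covariance is nonsingular because the entries of $y_p^+$ are linearly independent. Its entries span the orthogonal complement of the range of $P_k$ in the range of $P_{k+1}$. Hence

$$\hat x_{k+1}=A\hat x_k+K_ke_k,\qquad K_k=\operatorname{reg}(x_{k+1}-A\hat x_k,\ e_k).$$

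Put $\tilde x_k=x_k-\hat x_k$ and $\Omega_k=\operatorname{cov}\tilde x_k$. Then

$$e_k=C_y\tilde x_k+v_k,\qquad x_{k+1}-A\hat x_k=A\tilde x_k+w_k=\tilde x_{k+1}+K_ke_k .$$

Here $\tilde x_k$ is orthogonal to $w_k$ and $v_k$, and $\tilde x_{k+1}$ is orthogonal to $e_k$. Taking covariances gives

$$K_k=(A\Omega_kC_y^\top+S)(C_y\Omega_kC_y^\top+R)^{-1},$$

$$\Omega_{k+1}=A\Omega_kA^\top+Q-K_k(C_y\Omega_kC_y^\top+R)K_k^\top .$$

These are the Kalman recursions. As $P_0=0$, they start from $\hat x_0=0$ and $\Omega_0=\Sigma_x$. ∎

### Supplementary Note 2: The rank conditions

We prove part (f). Let $(C,\Gamma)$ be either $(C_z,\Gamma_z)$ or $(C_y,\Gamma_y)$. Let $\mathcal O$ be the span of the rows of all $CA^m$, and let $r=\dim\mathcal O$. Right multiplication by $A$ maps $\mathcal O$ into itself. By the Cayley–Hamilton theorem on $\mathcal O$, every $cA^m$ with $c\in\mathcal O$ is a combination of $c,cA,\dots,cA^{r-1}$. Thus the rows of $\Gamma$ span $\mathcal O$ if $i\ge r$, and those of $\underline\Gamma$ do so if $i>r$.

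Suppose $i\ge r$, $c\in\mathcal O$ and $c\hat x_i=0$. For $0\le m<i$,

$$0=\langle c\hat x_i,y_{i-1-m}\rangle=c\langle x_i,y_{i-1-m}\rangle=cA^mG_y .$$

Therefore $cA^mG_y=0$ for all $m$, and reachability forces $c=0$. So $c\mapsto c\hat x_i$ is injective on $\mathcal O$, and $\Gamma\hat x_i$ has rank $r$. Taking $C=C_z$ gives (H1) for $i>n_1$. Taking $C=C_y$, where observability means $r=n_x$, gives (H2) for $i>n_x$. ∎

*Relation to the original assumptions.* Ref. 1 takes the Kalman states to have full rank, and $\Gamma_z$ and $\Gamma_y$ to have ranks $n_1$ and $n_x$. It also uses the pseudoinverses in its equations (13) and (25) as left inverses. These two uses require, respectively, that $\underline\Gamma_z$ have rank $n_1$ and that $\underline\Gamma_y$ be injective on $\ker\Gamma_z$. Together these conditions imply (H1) and (H2).

The argument above also confirms the statement in ref. 1 that $i\ge n_1$ suffices for $P_iz_f$ to have rank $n_1$. Recovering the dynamics can require one more step. For example, if $n_z=1$ and $i=n_1=2$, then $\underline B$ has one row. The state $s_1^+$ is then confined to a line, so the estimate of $A_{11}$ is singular even when $A_{11}$ is invertible.

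### Supplementary Note 3: Derivation of the two stages

We repeatedly use the following fact. If $b=P_ib$, then $\langle a,b\rangle=\langle P_ia,b\rangle$, and so, when $\operatorname{cov}b$ is nonsingular,

$$\operatorname{reg}(a,b)=\operatorname{reg}(P_ia,b). \tag{8}$$

#### The extraction lemma

**Lemma.** *Suppose that $F$, $\underline F$ and $\operatorname{cov}(F\xi)$ all have rank $r$. Then*

$$\operatorname{Extract}_r(F\xi,\underline F\xi^+)=(T\xi,T\xi^+),$$

*where the rows of $T$ are a basis of the row space of $F$, and $\operatorname{cov}(T\xi)$ is nonsingular.*

*Proof.* The column space of $\operatorname{cov}(F\xi)=F(\operatorname{cov}\xi)F^\top$ lies in that of $F$ and has the same dimension. The $r$ columns of $B$ are therefore a basis of the column space of $F$. Hence $F=BT$ with $T=B^\dagger F$, and the $r$ rows of $T$ are a basis of the row space of $F$. Since $\underline F=\underline BT$ has rank $r$, the matrix $\underline B$ has full column rank. Thus $(\underline B)^\dagger\underline F=T$ as well. Finally, $\operatorname{cov}(T\xi)=\Lambda^{1/2}$. ∎

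#### Stage 1: the behaviorally relevant states

We prove part (b). The rows of $\Gamma_z$ lie in $\mathcal O_z$, and by (H1) they span it. By equation (2), the lemma applies with $F=\Gamma_z$. It gives $(s_1,s_1^+)=(T_1\hat x_i,T_1\hat x_{i+1})$, where the rows of $T_1$ are a basis of $\mathcal O_z$.

The rows of $T_1A$ and $C_z$ also lie in $\mathcal O_z$, so unique matrices $A_{11}$ and $C_{z_1}$ satisfy equation (3). Equation (7) now gives $P_is_1^+=A_{11}s_1$ and $P_iz_i=C_{z_1}s_1$. By equation (8), the two regressions return $A_{11}$ and $C_{z_1}$.

Suppose instead that only $r\le n_1$ states are kept, and put $u=P_iz_f$. For any $r$-dimensional linear function $b$ of $y_p$ and any matrix $V$,

$$E\|z_f-Vb\|^2=E\|z_f-u\|^2+E\|u-Vb\|^2 .$$

Let $\Theta$ be the orthogonal projector onto the column space of $V$. The last term is at least

$$E\|u-\Theta u\|^2=\operatorname{tr}(\operatorname{cov}u)-\operatorname{tr}(\Theta\operatorname{cov}u).$$

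For an orthogonal projector $\Theta$ of rank at most $r$ and a positive semidefinite $\Sigma$, the trace of $\Theta\Sigma$ is at most the sum of the $r$ largest eigenvalues of $\Sigma$ [11]. The choice $Vb=Bs_1=UU^\top u$ attains the resulting lower bound. ∎

#### Stage 2: the remaining states and the system matrices

We prove part (c). Put $M=\operatorname{reg}(\hat x_i,s_1)$ and $J=I-MT_1$. Then

$$T_1M=\operatorname{reg}(s_1,s_1)=I .$$

So $MT_1$ is idempotent of rank $n_1$, its complement $J$ has rank $n_2$, and $T_1J=0$.

Equations (2) and (8) give $L=\Gamma_yM$, and hence $\underline L=\underline\Gamma_yM$. The inputs to stage 2 are therefore

$$P_i(y_f-Ls_1)=\Gamma_yJ\hat x_i,\qquad P_{i+1}(y_f^--\underline Ls_1^+)=\underline\Gamma_yJ\hat x_{i+1}.$$

By (H2), $[\underline\Gamma_z;\underline\Gamma_y]J$ has the same row space as $J$. Its upper block is zero because $T_1J=0$. Thus $\underline\Gamma_yJ$, and with it $\Gamma_yJ$, has the row space of $J$. As $\Pi_i$ is nonsingular, $\Gamma_yJ\hat x_i$ has rank $n_2$ too.

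The lemma with $F=\Gamma_yJ$ now gives $(s_2,s_2^+)=(T_2\hat x_i,T_2\hat x_{i+1})$, where the rows of $T_2$ are a basis of the row space of $J$. Since $I=MT_1+J$, the $n_x$ rows of $T=[T_1;T_2]$ span all row vectors. So $T$ is invertible.

It follows that $\operatorname{cov}s=T\Pi_iT^\top$ is nonsingular, and equation (7) becomes

$$P_is^+=TAT^{-1}s,\qquad P_iy_i=C_yT^{-1}s,\qquad P_iz_i=C_zT^{-1}s .$$

By equation (8), the regressions on $s$ return $C_yT^{-1}$, $C_zT^{-1}$ and the lower block row of $TAT^{-1}$. Finally, $T_1T^{-1}=[I\ \ 0]$. By equation (3), the upper block row of $TAT^{-1}$ is $[A_{11}\ \ 0]$, which is what step 3 uses, and $C_zT^{-1}=[C_{z_1}\ \ 0]$. This proves equation (4). ∎

### Supplementary Note 4: Asymptotic properties

#### Long horizons

We prove part (d). Steps 4 and 5 commute with a change of basis, so we undo $T$ and work with $(s,s^+)=(\hat x_i,\hat x_{i+1})$. By equation (7), both residuals in step 4 are orthogonal to $\hat x_i$. Also $\langle\hat x_{i+1},y_i\rangle=\langle x_{i+1},y_i\rangle=G_y$. Hence

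$$\Pi_{i+1}=A\Pi_iA^\top+\hat Q,\qquad \Sigma_y=C_y\Pi_iC_y^\top+\hat R,\qquad G_y=A\Pi_iC_y^\top+\hat S. \tag{9}$$

Subtract these from the three equations of step 5, and put $D_i=\hat\Sigma_x-\Pi_i$. The last two differences are equation (5). The first is

$$D_i=AD_iA^\top+\Pi_{i+1}-\Pi_i ,$$

whose unique solution is the stated series because $A$ is stable.

By stationarity, $\Pi_k$ is the covariance of the projection of $x_0$ onto $y_{-k},\dots,y_{-1}$. These spaces increase with $k$, so $\Pi_k\preceq\Pi_{k+1}\preceq\Sigma_x$. Thus $\Pi_{i+1}-\Pi_i$ is positive semidefinite and tends to zero. The series is a fixed linear map that preserves positive semidefiniteness, so the same holds for $D_i$. ∎

#### Large samples

We prove part (e). Every vector in Table 1 is a coefficient matrix times the window $[y_p;y_f;z_f]$. The coefficient matrices and parameter estimates depend only on the second moments of this window and on the two choices of $U$.

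Take any sequence of sample sizes tending to infinity. Matrices with orthonormal columns form a compact set, so the stage 1 matrix $U$ converges along a subsequence. Ordered eigenvalues are continuous. Passing to the limit in $(\operatorname{cov}u)U=U\Lambda$ therefore shows that the limit of $U$ is an allowed choice for exact moments. At stage 2, pass to a further subsequence in the same way.

All other operations are defined and continuous near their limiting arguments. Indeed, every matrix that is inverted or pseudoinverted has a limit of full column rank, by the hypothesis on $y_p^+$ and Supplementary Note 3. The limit of $\hat A$ in step 5 is stable by equation (4). So every sequence has a subsequence along which PSID is eventually defined and converges to a run with exact moments.

To specify the changes of basis, write $\hat x_i=Wy_p$, and write the sample state as $s=W^{(j)}y_p$. By (H2), $W$ has full row rank. Put $T^{(j)}=W^{(j)}W^\dagger$. Along each subsequence above, $W^{(j)}\to TW$ and hence $T^{(j)}\to T$, where $T$ is the invertible matrix of the limiting run.

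After undoing $T^{(j)}$, the state map and the parameters thus converge to $W$, to $(A,C_y,C_z)$, and to the covariances in equations (5) and (9). These limits do not depend on the subsequence, so the whole sequence converges. For stage 1 alone, fix a matrix $T_1^0$ whose rows are a basis of $\mathcal O_z$. The same argument applies with $T_1^0W$ in place of $W$, since it has full row rank by (H1).

Finally, for finite $j$ the matrix in step 4 is a Gram matrix, hence positive semidefinite, and so it is the covariance of some white noise. If $\hat A$ is stable, driving the fitted model with that noise produces a stationary process with the covariances of step 5. ∎
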